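# Nonconvexity control reaches the Bayes-optimal algorithmic limit for Bernoulli–Gaussian signals of every density

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the reconstruction of a Bernoulli–Gaussian signal from i.i.d. Gaussian measurements by nonconvexity control, in which a penalty is deformed gradually and a local minimizer is followed. The signal distribution and the noise variance are assumed known. For every density, compression ratio and noise variance, we construct a finite sequence of penalties whose last minimizer has an error arbitrarily close to that of Bayes-optimal approximate message passing (AMP). Each penalty is a separable function plus the square of one coordinate average. With high probability, each objective is strongly convex on a ball of radius proportional to $\sqrt N$ around its minimizer, and the previous minimizer lies well inside this ball. Ordinary gradient descent therefore follows the sequence. Without noise, one final linear program derived from SCAD or MCP gives perfect reconstruction everywhere above the Bayes-optimal spinodal line. No sequence with these stability properties has a smaller limiting error than Bayes-optimal AMP.

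## 1. Introduction

Compressed sensing seeks a sparse vector $\mathbf x^0\in\mathbb R^N$ from $M<N$ linear measurements [1, 2]. In the standard model, the matrix is Gaussian, $M/N\to\alpha$, and a fraction $\rho$ of the signal components are Gaussian while the others vanish. Noiseless measurements determine the signal when $\alpha>\rho$. Bayes-optimal AMP succeeds only above a larger value $\alpha_{\rm BO}(\rho)$, the spinodal line [3], and no first-order method with a bounded number of iterations does better [4].

Most methods in use minimize a penalized cost. Convex penalties are in general inferior to Bayes-optimal AMP, even if all permutation-symmetric penalties are allowed [5]. This motivates nonconvex penalties such as the smoothly clipped absolute deviation (SCAD) [6] and the minimax concave penalty (MCP) [7].

Sakata and Obuchi [8] found by the replica method that the true signal is a locally stable solution of SCAD and MCP minimization almost down to $\alpha=\rho$. They also found that its basin of attraction becomes very small. To enter the basin they proposed *nonconvexity control*, a form of graduated nonconvexity [9]. The resulting limit fell slightly short of $\alpha_{\rm BO}$, and they raised the design of better penalties as a problem. Later studies used replica symmetry breaking [10, 11] and the log-sum penalty [12]. We know of no published control scheme that reaches $\alpha_{\rm BO}$. Moreover, the intermediate states in [8] violate the de Almeida–Thouless (AT) condition, so the iteration does not converge at those stages.

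We show that suitably designed penalties close the gap at every density, and that all intermediate states can be strict local minimizers. Two stability conditions must hold along the whole path. The AT condition is secured by smoothing the posterior mean with the heat kernel. The second condition concerns motion toward or away from the signal, and we call it the longitudinal condition. It becomes marginal at the spinodal point, so it requires estimates that remain valid arbitrarily close to $\alpha_{\rm BO}$. Proving it for all $\rho$ is the main step of the paper.

Several ingredients come from earlier work. The representation of a posterior mean as a proximal map is due to Gribonval [13], and Advani and Ganguli [14] used it to design M-estimators. Vilucchio *et al* [15] proved replica-symmetric formulas for fixed nonconvex costs under stability assumptions. Our convergence argument for AMP follows Bolthausen [16]. Proving local convexity by Gaussian comparison after conditioning on AMP is the method of Celentano [17], which was applied to the TAP free energy of the linear model in [18].

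Sec. 2 states the results and defines the penalties. Sec. 3 proves the longitudinal condition. Sec. 4 deduces local strong convexity, using AMP as a proof device. Sec. 5 treats the success solution and completes the proofs, and Sec. 6 discusses the scope of the results.

## 2. Definition of the penalties and main results

Fix $\rho,\alpha\in(0,1)$ and $\Delta\ge0$, and let $M/N\to\alpha$. We observe
$$\mathbf y=A\mathbf x^0+\mathbf w .$$
All entries are independent, with $A_{\mu i}\sim\mathcal N(0,1/M)$, $w_\mu\sim\mathcal N(0,\Delta)$ and $x_i^0\sim(1-\rho)\delta_0+\rho\,\mathcal N(0,1)$. Scalar functions act on vectors componentwise. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$.

Let $X$ have the law of $x_i^0$, and let $Y_r=X+B_r$ for an independent Brownian motion $B$. The letter $Z$ denotes an independent standard Gaussian. Put
$$\eta_r(y)=E[X\mid Y_r=y],\qquad u_r(y)=\eta_r'(y)=\frac{\mathrm{Var}(X\mid Y_r=y)}{r},\qquad m(r)=E(\eta_r(Y_r)-X)^2,$$
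with $m(0)=0$. The error of Bayes-optimal AMP and the spinodal line are
$$\varepsilon_{\rm BO}=m(r_*),\quad r_*=\sup\{r\ge0:\alpha(r-\Delta)\le m(r)\},\qquad \alpha_{\rm BO}(\rho)=\sup_{r>0}\frac{m(r)}r .$$
By continuity, $\varepsilon_{\rm BO}=\alpha(r_*-\Delta)$. When $\Delta=0$, it vanishes for $\alpha>\alpha_{\rm BO}$ and is positive for $\alpha<\alpha_{\rm BO}$.

We use objectives of the form
$$\mathcal E(\mathbf x)=\frac12\|\mathbf y-A\mathbf x\|^2+\sum_{i=1}^N\phi(x_i)+\frac{\gamma}{2N}\Big(\sum_{i=1}^N\psi(x_i)\Big)^2. \tag{1}$$
Here $\gamma\ge0$, and $\phi,\psi\in C^2(\mathbb R)$ have bounded second derivatives. None of $\gamma,\phi,\psi$ depends on $N$ or on the data.

**Definition.** A *stable control* is a finite sequence $\mathcal E_0,\dots,\mathcal E_L$ of objectives (1), with $\gamma_0=0$ and $\inf\phi_0''>0$, that has the following property. There are constants $0<c_-\le c_+$ and $\varrho>0$ such that w.h.p. there exist points $\hat{\mathbf x}_0,\dots,\hat{\mathbf x}_L$ satisfying

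1. $\nabla\mathcal E_j(\hat{\mathbf x}_j)=0$, and $c_-I\preceq\nabla^2\mathcal E_j(\mathbf x)\preceq c_+I$ whenever $\|\mathbf x-\hat{\mathbf x}_j\|\le\varrho\sqrt N$;
2. $\|\hat{\mathbf x}_{j-1}-\hat{\mathbf x}_j\|\le\varrho'\sqrt N$, where $\varrho'=\frac14\varrho\sqrt{c_-/c_+}$.

These conditions make the outcome independent of the local solver. Suppose stage $j$ starts within $\varrho'\sqrt N$ of $\hat{\mathbf x}_{j-1}$. Its initial cost then exceeds $\mathcal E_j(\hat{\mathbf x}_j)$ by at most $c_-\varrho^2N/8$. A method that never increases the cost, and whose steps are shorter than $\varrho\sqrt N/2$, must stay within $\varrho\sqrt N/2$ of $\hat{\mathbf x}_j$. There is no other stationary point in this region. In particular, gradient descent with step $1/c_+$ contracts the distance to $\hat{\mathbf x}_j$ by the factor $1-c_-/c_+$.

**Theorem 1.** *Let $\rho,\alpha\in(0,1)$, $\Delta\ge0$ and $\epsilon>0$.*

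*(a) There is a stable control for which $\|\hat{\mathbf x}_L-\mathbf x^0\|^2/N\le\varepsilon_{\rm BO}+\epsilon$ w.h.p.*

*(b) Every stable control satisfies $\|\hat{\mathbf x}_L-\mathbf x^0\|^2/N\ge\varepsilon_{\rm BO}-\epsilon$ w.h.p.*

Part (a) is the main result. Part (b) is a consequence of [4].

For the last step, let $J$ be SCAD or MCP with parameters $\lambda>0$ and $a>1$. These are the even functions with $J(0)=0$ whose derivatives on $[0,\infty)$ are, respectively,
$$J'(x)=\min\Big\{\lambda,\frac{(a\lambda-x)_+}{a-1}\Big\},\qquad J'(x)=\Big(\lambda-\frac xa\Big)_+ .$$
Their local linear approximation [25] at a point $\tilde{\mathbf x}$ gives the linear program
$$\min_{\mathbf x}\sum_iJ'(|\tilde x_i|)\,|x_i|\quad\text{subject to}\quad A\mathbf x=\mathbf y. \tag{2}$$

**Theorem 2.** *Let $\Delta=0$ and $\alpha_{\rm BO}(\rho)<\alpha<1$. Fix $a>1$ and a sufficiently small $\lambda>0$. There is a stable control with the following property. Gradient descent, started at zero and run through its stages for a number of steps independent of $N$, produces a point $\tilde{\mathbf x}$ for which $\mathbf x^0$ is w.h.p. the unique solution of (2).*

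### 2.1 Estimator

We first design a scalar estimator. For $0\le s\le r$, define
$$\eta_{s,r}(y)=E\,\eta_r(y+\sqrt{r-s}\,Z),\qquad R(s)=E(\eta_{s,r}(Y_s)-X)^2 .$$

**Lemma 3.** *For each $r>r_*$ there is a unique $s=s(r)\in(0,r)$ with*
$$R(s)=\alpha(s-\Delta). \tag{3}$$
*It is continuous in $r$, and $\eta=\eta_{s(r),r}$ satisfies*
$$E\eta'(Y_s)=\frac{m(r)}r<\alpha,\qquad E\eta'(Y_s)^2<\alpha. \tag{4}$$

Equation (3) is the fixed-point equation of state evolution. The last inequality in (4) is the AT condition.

*Proof.* Expand $\eta_r(X+\sqrt rZ)-X$ in normalized Hermite polynomials of $Z$, with coefficients $a_j(X)$. Since $\eta_{s,r}(Y_s)=E[\eta_r(Y_r)\mid X,Y_s]$, we have
$$R(s)=\sum_{j\ge0}E[a_j(X)^2]\Big(\frac sr\Big)^j,\qquad R'(s)=E\eta_{s,r}'(Y_s)^2,\qquad R''(s)=E\eta_{s,r}''(Y_s)^2. \tag{5}$$
Thus $R$ is convex. Also $R(0)>0$, because $\eta_r(y)/y\to1/(1+r)$ as $|y|\to\infty$, so that $a_0\not\equiv0$.

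The convex function $R(s)-\alpha(s-\Delta)$ is therefore positive at $0$. It is negative at $r$, since $r>r_*$. It has a unique zero, and its derivative there is negative. The strict sign change and the joint continuity in $(s,r)$ give the continuity of $s(r)$. Finally, $E\eta'(Y_s)=Eu_r(Y_r)=m(r)/r<\alpha$. ∎

### 2.2 Penalty

For $r>r_*$, write $s=s(r)$, $\eta=\eta_{s,r}$ and $\kappa=1-m(r)/(\alpha r)\in(0,1)$. Define
$$\phi'(x)=\kappa\,(\eta^{-1}(x)-x),\qquad \psi'(x)=x-\eta_s(\eta^{-1}(x)), \tag{6}$$
normalized by $\phi(0)=0$ and $E\psi(\eta(Y_s))=0$. We denote the resulting objective (1) by $\mathcal E^{(r)}$. The constant $\gamma$ is chosen in Sec. 4.

Formula (12) below shows that $u_r$ lies between two positive constants and has a bounded derivative, locally uniformly in $r$. The same is then true of $\eta'$. Hence $\eta$ is invertible, $\phi''$ and $\psi''$ are bounded, and $\phi''$ is Lipschitz. The control consists of lowering $r$ from a large value toward $r_*$.

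## 3. Longitudinal stability

**Proposition 4.** *For every $\rho,\alpha\in(0,1)$, $\Delta\ge0$ and $r>r_*$, the estimator of Lemma 3 satisfies*
$$E[\eta'(Y_s)\,u_s(Y_s)]<\alpha. \tag{7}$$

Write $u=u_r(Y_r)$, and consider the following functions of $r$:
$$g=E u=\frac{m(r)}r,\qquad d=E\,u(u-1),\qquad W=E\,u(u-1)^2,\qquad C=rE\,u_r'(Y_r)^2 .$$
Let $M_j$ be the $j$th central moment of the posterior. The first two derivatives of $m$ with respect to $1/r$ are $-EM_2^2$ and $E(2M_2^3-M_3^2)$ [19]. We have $u_r=M_2/r$ and $u_r'=M_3/r^2$. With a dot denoting $r\,\partial_r$, it follows that
$$\dot g=d,\qquad \dot d=d+2W-C. \tag{8}$$

### 3.1 Inequalities for the Bernoulli–Gaussian distribution

**Lemma 5.** *There is a smooth function $K(r)>0$, with $K/\sqrt r$ nonincreasing, such that*
$$C-2W\le K\quad\text{for all }r>0. \tag{9}$$
*If $d(r)>0$, then $r<1/6$ and*
$$\omega:=\frac WK\ge\frac43,\qquad \sup_yu_r(y)\le\frac32\,\omega. \tag{10}$$

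*Proof.* **Step 1: explicit formulas.** Set
$$c=\frac1{1+r},\quad t=\frac{cy^2}{2r},\quad e^\ell=\frac{1-\rho}{\rho}\sqrt{\frac{1+r}r},\quad q=\frac1{1+e^{t-\ell}},\quad p=1-q. \tag{11}$$
The posterior probability of $X\ne0$ is $p$, so $\eta_r(y)=cyp$. With $v=1+2tq$ and $b=q(2tp-1)$, differentiation gives
$$u_r=cpv=c(1+b),\qquad u_r-1=c(b-r),\qquad r(u_r')^2=2c^3tp^2q^2\{3+2t(q-p)\}^2. \tag{12}$$

In this proof, write $[f]=\int_0^\infty f\,t^{-1/2}e^{-rt}\,dt$ and $\mathcal Z=\rho\sqrt{r/\pi}$. The expectation of a function $f$ of $t$ is $\mathcal Z[f/p]$. Therefore
$$d=\mathcal Zc^2[v(b-r)],\qquad W=\mathcal Zc^3\hat W,\qquad C=\mathcal Zc^3\hat C,$$
where $\hat W=[v(b-r)^2]$ and
$$\hat C=[18tpq^2-24t^2pq^2+8t^3pq^2+48t^2pq^3-32t^3p^2q^3].$$
Put $F=[tq]$, $G_j=[t^jq^2]$ and $H_j=[t^jq^3]$. We take
$$K=\mathcal Zc^3\hat K,\qquad \hat K=\tfrac14G_0+G_1 .$$
The quantities $c$, $\ell$ and $e^{-rt}$ decrease with $r$, and hence so does $K/\sqrt r$.

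Since $\partial_tq=-pq$, integration by parts gives
$$i\,[t^jpq^i]=(j-\tfrac12)[t^{j-1}q^i]-r[t^jq^i]\qquad(i,j\ge1).$$
In particular,
$$G_j-H_j=[t^jpq^2]=\tfrac{2j-1}4G_{j-1}-\tfrac r2G_j,\qquad [t^2pq^3]=\tfrac12H_1-\tfrac r3H_2, \tag{13}$$
$$8[t^3p^2q^3]=\tfrac52H_1+\tfrac53(1-2r)H_2-\tfrac23r(1-r)H_3 .$$
Expanding the integrands and substituting these relations, we obtain
$$[vb]=G_1-2rG_2-2rF, \tag{14}$$
$$[b^2]=\tfrac12G_0+G_1-\tfrac23r(1-r)G_2, \tag{15}$$
$$[2tqb^2]=\tfrac12H_1+\tfrac13(5-2r)H_2-\tfrac23r(1-r)H_3, \tag{16}$$
$$\hat C-2[vb^2]=\tfrac14G_0+\tfrac12(1-3r)G_1+r(2+3r)G_2-2r^2(1+r)G_3. \tag{17}$$

**Step 2: proof of (9).** Let $n=1-2rt$. From (14), (17) and $\hat W=[vb^2]-2r[vb]+r^2[v]$,
$$\hat C-2\hat W=\hat K-\big[tq^2(\tfrac12n^2-\tfrac52rn)\big]-8r^2F-2r^3G_3-2r^2[v].$$
Now $F\ge[tq^2]$ and $\frac12n^2-\frac52rn+8r^2\ge0$. This proves (9).

**Step 3: consequences of $d>0$.** Assume $d>0$ from now on. By (14) and $[v]=[1]+2F$,
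$$G_1-2rG_2>4rF+r[1]\ge4rG_1+r[1]. \tag{18}$$
Thus $[tq^2(1-4r-2rt)-r]>0$. For $r\ge1/6$ the integrand is at most $q^2(t-t^2)/3-1/6<0$. Hence $r<1/6$. With $\mu=G_2/G_1$, (18) also gives
$$r\mu<\frac{\mu}{2\mu+4}<\frac12. \tag{19}$$

Integration by parts shows that $(j-\frac12)[t^{j-1}q^i]/[t^jq^i]$ is the mean of $r+ip$ under the weight $t^jq^i$. The function $p$ increases with $t$, so this mean increases with $j$. Consequently
$$\frac{G_0}{G_1}\le\frac3\mu,\qquad \frac{H_3}{H_2}\le\frac53\,\frac{H_2}{H_1}\le\frac53\,\mu. \tag{20}$$
The last inequality holds because $q$ decreases with $t$.

We have $\hat W\ge[b^2]+[2tqb^2]-2r(G_1-2rG_2)$. Insert (15) and (16), and use $2r<\frac13$, $G_1>2rG_2$ and $rH_3\le\frac56H_2$. The result is
$$\hat W\ge\tfrac12G_0+\tfrac23G_1+\tfrac12H_1+H_2. \tag{21}$$
By (13), $H_1\ge G_1-\frac14G_0$. Also $H_2\ge[t^2pq^3]$, which implies $H_2\ge\frac16H_1$. So $\hat W\ge\frac13G_0+\frac43G_1=\frac43\hat K$.

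**Step 4: the supremum of $u_r$.** With $z=t-\ell$,
$$b=q\{2(z+2)p-1\}+2(\ell-2)pq .$$
The first term is at most one, because $1+2z\le2+z^2\le e^z+2e^{-z}$. Hence
$$\sup u_r\le c\,\max\{2,\,1+\ell/2\}. \tag{22}$$
It remains to prove $\ell\le3\omega-2$ when $\ell>2$.

Let $\nu=\mu/(\frac32-r\mu)$. By (19), $\nu\le\mu(\mu+2)/(\mu+3)$. Consider averages under the weight $t^2pq^2$. By (13) and $G_3\ge\mu G_2$, the mean of $t$ is at most $\mu+\nu$. The mean of $e^{\ell-t}=q/p$ equals $2\nu-1$. Jensen's inequality gives
$$\ell\le\mu+\nu+\log(2\nu-1).$$
For $\mu\le13/12$ we have $\nu<5/6$, and hence $\ell<2$. We may therefore assume $\mu>13/12$. Using $\log x\le3x/8$,
$$\ell\le\mu+\frac{7\mu(\mu+2)}{4(\mu+3)}-\frac38. \tag{23}$$

On the other hand, insert $H_1\ge G_1-\frac14G_0$ and $H_2\ge G_2-\frac34G_1$ into (21). This gives $\hat W\ge\frac32\hat K+(\mu-\frac{13}{12})G_1$. By (20), $G_1\ge4\mu\hat K/(4\mu+3)$, so
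$$3\omega-2\ge3\mu-3+\frac{33}{2(4\mu+3)}. \tag{24}$$
The right side of (24) exceeds that of (23) by
$$\frac{8\mu^3+2\mu^2-123\mu+207}{8(4\mu+3)(\mu+3)} .$$
This is positive, since $8\mu^3+100+100\ge129\mu$ by the arithmetic–geometric mean inequality. ∎

### 3.2 Proof of Proposition 4

Put $\tau=1-s/r\in(0,1)$ and
$$\Gamma=\alpha-\frac{\alpha\Delta}r-g,\qquad D=-\dot\Gamma=d-\frac{\alpha\Delta}r .$$
Then $\Gamma>0$ on all of $(r_*,\infty)$. Assuming that (7) fails, we derive three incompatible inequalities.

**The fixed-point equation.** By (5), $R''$ is nondecreasing. Taylor's formula at $r$ gives $R(s)/r\le g-\tau(g+d)+\tau^2C/2$. Combining this with (3) and (9),
$$\tau D+(1-\tau)\Gamma\le\tau^2\Big(W+\frac K2\Big). \tag{25}$$

**The failure of (7).** We can write $Y_s=(1-\tau)Y_r+\tau X+\sqrt{s\tau}\,Z$, with $Z$ independent of $(X,Y_r)$. Conditionally on $Y_r$, the signal has variance $ru$ and is observed in noise of variance $s/\tau$. Also $\mathrm{Var}(X\mid Y_s,Y_r)=su_s(Y_s)$. Comparison with the best linear estimator therefore gives
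$$E[u_s(Y_s)\mid Y_r]\le\frac{u}{1+\tau(u-1)} .$$
The left side of (7) equals $E[u\,u_s(Y_s)]$. It is at most
$$E\frac{u^2}{1+\tau(u-1)}=g+(1-\tau)\Big(d-\tau E\frac{u(u-1)^2}{1+\tau(u-1)}\Big).$$
If this is at least $\alpha$, then $d\ge D>0$. So (10) applies, and we obtain
$$(1-\tau)\Big(D-\frac{\tau W}{1-\tau+\frac32\tau\omega}\Big)\ge\Gamma. \tag{26}$$

**The positivity of $\Gamma$ at larger noise.** Let $r_1>r$ be the first zero of $D$. It exists because $d(1/6)\le0$. On $[r,r_1]$, (8) and (9) give $\dot D\ge D-K$, and we have $\dot K\le K/2$. Hence
$$r\partial_r\Big(\Gamma-\frac{D^2}{2K}\Big)\le-D-\frac{D(D-K)}K+\frac{D^2}{4K}\le0 .$$
The function in parentheses equals $\Gamma(r_1)>0$ at $r_1$. At $r$ we therefore have
$$\Gamma>\frac{D^2}{2K}. \tag{27}$$

**The contradiction.** Set $z=D/(\tau K)$, $\beta=\tau/(1-\tau)$ and $\theta=\beta z/2$. Inserting (27) into (25) gives
$$z^2<(1+\beta)\{1+2(\omega-z)\}. \tag{28}$$
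Inserting (27) into (26) gives $(1-\theta)(z+3\theta\omega)>\omega(1+\beta)$. Thus $0<\theta<1$ and
$$(1-\theta)z>\omega Q,\qquad Q:=1+\beta-3\theta(1-\theta)\ge\frac{1+\beta}4. \tag{29}$$

Suppose $z<1+\theta$. Then $\beta=2\theta/z>2\theta-2\theta^2$, so $Q>1-\theta+\theta^2\ge3/4$. Since $\omega\ge4/3$, we get $\omega Q>1>(1-\theta)z$, contrary to (29). Hence $z\ge1+\theta$, and $\beta\le2(z-1)/z$.

By (29) again,
$$(\omega-z)Q<2\theta(z-1)-3\theta^2z\le\frac{(z-1)^2}{3z} .$$
Substitution into (28) yields
$$z^2-1<\frac{2(z-1)}z+\frac{8(z-1)^2}{3z} .$$
For $z>1$ this is equivalent to $(z-1)(z-\frac23)<0$, which is false. ∎

## 4. Approximate message passing and local convexity

Fix a compact interval $\mathcal I\subset(r_*,\infty)$. In this section $C$ denotes a constant that may depend on $\mathcal I$ and on the model. It does not depend on $r\in\mathcal I$, on $N$, or on the iteration number $n$.

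### 4.1 Approximate stationary points

For $r\in\mathcal I$, draw an independent vector $\boldsymbol\xi^{-1}\sim\mathcal N(0,sI_N)$ and set $\mathbf z^{-1}=0$. For $n\ge0$, iterate
$$\begin{aligned}\mathbf x^{(n)}&=\eta(\mathbf x^0+\boldsymbol\xi^{n-1}),& \mathbf h^n&=\mathbf x^{(n)}-\mathbf x^0,\\ \mathbf z^n&=\mathbf w-A\mathbf h^n+(1-\kappa)\mathbf z^{n-1},& \boldsymbol\xi^n&=\mathbf h^n+A^{\sf T}\mathbf z^n.\end{aligned} \tag{30}$$
This is AMP, since $1-\kappa=E\eta'(Y_s)/\alpha$. Its initialization uses the true signal. It serves only to locate a minimizer and is not part of the algorithm.

We use state evolution in the following form [20–22]. Run (30) for finitely many values of $r$ and finitely many steps, with independent initial vectors. The joint empirical law of the components of $\mathbf x^0$ and of all $\boldsymbol\xi^n$ converges in probability in the 2-Wasserstein distance. The limit is the law of $X$ together with an independent centered Gaussian family $(\Xi^n)$. The variables $\Xi^{-1}$ are independent of the others. With $H^n=\eta(X+\Xi^{n-1})-X$,
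$$E\,\Xi^n\Xi^l=\Delta+\frac1\alpha EH^nH^l=\lim_{N\to\infty}\frac{\langle\mathbf z^n,\mathbf z^l\rangle}M\qquad(n,l\ge0). \tag{31}$$
The two factors in (31) may belong to different runs.

By (3), every $\Xi^n$ has variance $s$. The covariance matrix of $(\Xi^0,\dots,\Xi^n)$ is nonsingular, by induction. Indeed, if $(\Xi^{-1},\dots,\Xi^{n-1})$ has full support, then $H^0,\dots,H^n$ are linearly independent because $\eta$ is not constant.

**Lemma 6.** *There are $\vartheta<1$ and a function $\varpi$ with $\varpi(0+)=0$ such that the following holds. For fixed $r,r'\in\mathcal I$, $n\ge0$ and $\gamma\ge0$, w.h.p.*
$$\|\mathbf h^{n+1}-\mathbf h^n\|+\|\nabla\mathcal E^{(r)}(\mathbf x^{(n+1)})\|\le C\vartheta^n\sqrt N,$$
$$\|\mathbf x^{(n+1)}(r)-\mathbf x^{(n+1)}(r')\|\le C\{\vartheta^n+\varpi(|r-r'|)\}\sqrt N .$$

*Proof.* Let $\vartheta^2=\max_{\mathcal I}E\eta'(Y_s)^2/\alpha$, which is less than one by (4). Let $\Xi,\Xi'$ be jointly Gaussian, centered, of variance $s$, and independent of $X$. The Hermite expansion and the inequality $1-x^j\le j(1-x)$ on $[-1,1]$ give
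$$\|\eta(X+\Xi)-\eta(X+\Xi')\|_{L^2}\le\sqrt\alpha\,\vartheta\,\|\Xi-\Xi'\|_{L^2}. \tag{32}$$
By (31), the $L^2$ distance between two of the variables $\Xi^n$, $n\ge0$, is $\alpha^{-1/2}$ times the distance between the corresponding $H^n$. Thus successive differences decay like $\vartheta^n$.

For two runs, mark the second by a tilde. Apply (32) to $\Xi^{n-1}$ and $\sqrt{s/\tilde s}\,\tilde\Xi^{n-1}$. Continuity in $r$ gives
$$\|\Xi^n-\tilde\Xi^n\|_{L^2}\le\vartheta\|\Xi^{n-1}-\tilde\Xi^{n-1}\|_{L^2}+\varpi(|r-r'|),$$
and the second assertion follows by iteration.

Finally, write $\bar\psi(\mathbf x)=N^{-1}\sum_i\psi(x_i)$. By (6) and (30),
$$\nabla\mathcal E^{(r)}(\mathbf x^{(n+1)})=A^{\sf T}(\mathbf z^n-\mathbf z^{n+1})+\kappa(\mathbf h^n-\mathbf h^{n+1})+\gamma\bar\psi(\mathbf x^{(n+1)})\psi'(\mathbf x^{(n+1)}).$$
Here $\|A\|\le C$ w.h.p., and $\bar\psi(\mathbf x^{(n+1)})\to0$ by the normalization of $\psi$. ∎

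### 4.2 The Hessian

We use Gordon's inequality [23, 24] in the following form. Let the matrix $G$ and the vectors $\mathbf g,\mathbf g'$ have independent standard Gaussian entries. Let $\mathbf v_t$ and $F_t$ depend continuously on a parameter $t$ in a compact set. Then
$$P\big(\exists t:\|G\mathbf v_t\|<F_t\big)\le2P\big(\exists t:\|\mathbf g'\|\|\mathbf v_t\|-\langle\mathbf g,\mathbf v_t\rangle\le F_t\big), \tag{33}$$
where the dimension of $\mathbf g'$ is the number of rows of $G$.

**Proposition 7.** *There are positive constants $\gamma,\delta,\epsilon_0,n_0$ such that, for each $r\in\mathcal I$ and each fixed $n\ge n_0$, w.h.p.*
$$\nabla^2\mathcal E^{(r)}(\mathbf x)\succeq\delta I\quad\text{whenever}\quad\|\mathbf x-\mathbf x^{(n+1)}\|\le\epsilon_0\sqrt N .$$

*Proof.* **Step 1: constants.** Let $f=\eta_s(Y_s)-X$ and $\Lambda(x)=\phi''(x)+k-4\delta$. We choose $k\in(0,\kappa)$ and $\delta>0$ so that $\Lambda$ is bounded away from zero and
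$$\frac{k}{\alpha(1-k)}E\frac1{\Lambda(\eta(Y_s))}\le1-\delta,\qquad \frac{(1+\delta)k}{\alpha s}E\frac{f^2}{\Lambda(\eta(Y_s))}\le1-\delta. \tag{34}$$

To see that this is possible, start from $k=\kappa$ and $\delta=0$, where $\Lambda(\eta(y))=\kappa/\eta'(y)$. The second expression in (34) then equals $E[\eta'u_s]/\alpha$, which is less than one by Proposition 4. The first equals one, and its derivative in $k$ is
$$\frac{1-E\eta'(Y_s)^2/\alpha}{\kappa(1-\kappa)}>0 .$$
So we take $\kappa-k$ small, and then $\delta$ small. By compactness, both can be chosen uniformly on $\mathcal I$. Put $\gamma=2(1+1/\delta)/(\alpha\min_{\mathcal I}s)$.

For a unit vector $\mathbf v$,
$$\mathbf v^{\sf T}\nabla^2\mathcal E^{(r)}(\mathbf x)\mathbf v=\|A\mathbf v\|^2+\sum_i\phi''(x_i)v_i^2+\frac\gamma N\langle\psi'(\mathbf x),\mathbf v\rangle^2+\gamma\bar\psi(\mathbf x)\sum_i\psi''(x_i)v_i^2. \tag{35}$$
On the ball, $|\bar\psi|\le C\epsilon_0$ w.h.p. The last term is therefore at least $-\delta$ when $\epsilon_0$ is small.

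**Step 2: conditioning.** Write $\mathbf w=-\sqrt{M\Delta}\,\mathbf a_0$ with $\mathbf a_0\sim\mathcal N(0,I_M/M)$. Put $\bar A=(A,\mathbf a_0)$ and $\bar{\mathbf h}^l=(\mathbf h^l,\sqrt{M\Delta})$, and extend $\mathbf v$ by a zero. Then
$$\bar A\bar{\mathbf h}^l=-\mathbf z^l+(1-\kappa)\mathbf z^{l-1}. \tag{36}$$

Condition on $\mathbf x^0$, $\boldsymbol\xi^{-1}$ and the products $\bar A\bar{\mathbf h}^l$, $\bar A^{\sf T}\mathbf z^l$ for $0\le l\le n$. Each of these linear queries is determined by the preceding ones. Let $\Pi_z$ and $\Pi_h$ project onto the spans of the $\mathbf z^l$ and of the $\bar{\mathbf h}^l$. By (36), $\Pi_z^\perp\bar A\Pi_h=0$. Gaussian conditioning therefore represents $\bar A$ as
$$\Pi_z\bar A+\Pi_z^\perp\tilde A\,\Pi_h^\perp,$$
where the first term is known and $\tilde A$ is an independent copy of $\bar A$.

Apply (33) conditionally, with parameter $(\mathbf x,\mathbf v)$. It suffices to prove that (35) exceeds $\delta$ everywhere, w.h.p., after $\|A\mathbf v\|^2$ is replaced by
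$$S(\mathbf v)=\|\Pi_zA\mathbf v\|^2+\frac1M\big(\|\mathbf g'\|\|\Pi_h^\perp\mathbf v\|-\langle\mathbf g,\Pi_h^\perp\mathbf v\rangle\big)_+^2 .$$
Here $\|\mathbf g'\|/\sqrt M\to1$ and $\|\Pi_h\mathbf g\|/\sqrt M\to0$.

**Step 3: a lower bound for $S$.** Let $\Sigma$ be the covariance matrix of $(\Xi^0,\dots,\Xi^n)$. Choose a deterministic matrix $O$ with $O^{\sf T}\Sigma O=I$ whose column number $0$ is $(0,\dots,0,s^{-1/2})^{\sf T}$. For $0\le j\le n$, define
$$\boldsymbol\zeta^j=\sum_lO_{lj}\boldsymbol\xi^l,\qquad p_j=\frac1{\sqrt M}\sum_lO_{lj}\langle\mathbf h^l,\mathbf v\rangle .$$
Let $\boldsymbol\zeta^{n+1}$ consist of the first $N$ components of $\mathbf g$, and put $p_{n+1}=\|\Pi_h^\perp\mathbf v\|$. For all $j$, put $q_j=\langle\boldsymbol\zeta^j,\mathbf v\rangle/\sqrt M$.

By (31), the Gram matrices of both $\mathbf z^l/\sqrt M$ and $\bar{\mathbf h}^l/\sqrt M$ tend to $\Sigma$. Moreover $A^{\sf T}\mathbf z^l=\boldsymbol\xi^l-\mathbf h^l$. Uniformly in $\mathbf v$, and in probability,
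$$\sum_{j=0}^{n+1}p_j^2=1+o(1),\qquad S(\mathbf v)=\sum_{j=0}^n(p_j-q_j)^2+(p_{n+1}-q_{n+1})_+^2+o(1).$$
We have $(p-q)^2\ge kp^2-\frac k{1-k}q^2$. The same bound holds for $(p-q)_+^2$ when $p\ge0$. Dropping the term $j=0$ gives
$$S(\mathbf v)\ge k-\frac{k}{Ms}\langle\mathbf h^n,\mathbf v\rangle^2-\frac k{1-k}\sum_{j=1}^{n+1}q_j^2-o(1). \tag{37}$$

Let $\mathbf f=\eta_s(\mathbf x^0+\boldsymbol\xi^n)-\mathbf x^0$. By (6), $\mathbf h^{n+1}=\mathbf f+\psi'(\mathbf x^{(n+1)})$. Lemma 6 then gives $\|\mathbf h^n-\mathbf f-\psi'(\mathbf x)\|\le C(\epsilon_0+\vartheta^n)\sqrt N$ on the ball. For small $\epsilon_0$ and large $n$, w.h.p.
$$\frac k{Ms}\langle\mathbf h^n,\mathbf v\rangle^2\le\frac{(1+\delta)k}{Ms}\langle\mathbf f,\mathbf v\rangle^2+\frac\gamma N\langle\psi'(\mathbf x),\mathbf v\rangle^2+\delta. \tag{38}$$
This inequality is the reason for the last term of (1).

**Step 4: conclusion.** Define vectors $\mathbf b_i\in\mathbb R^{n+2}$ by
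$$\mathbf b_i=\Big(\sqrt{\tfrac{(1+\delta)k}{\alpha s}}\,f_i,\ \sqrt{\tfrac{k}{\alpha(1-k)}}\,\zeta_i^1,\ \dots,\ \sqrt{\tfrac{k}{\alpha(1-k)}}\,\zeta_i^{n+1}\Big).$$
By (37) and (38), the modified form (35) is at least
$$2\delta-o(1)+\sum_i\Lambda(x_i)v_i^2-\frac1N\Big\|\sum_iv_i\mathbf b_i\Big\|^2 .$$
By the Cauchy–Schwarz inequality, it remains to show that
$$\frac1N\sum_i\frac{\langle\mathbf o,\mathbf b_i\rangle^2}{\Lambda(x_i)}\le1\quad\text{for all unit }\mathbf o\in\mathbb R^{n+2}. \tag{39}$$

In the limiting empirical law, $\zeta^1,\dots,\zeta^{n+1}$ are independent standard Gaussians, independent of $(X,\Xi^n)$. At $\mathbf x=\mathbf x^{(n+1)}$, the matrix of the quadratic form in (39) therefore tends to a diagonal matrix. Its entries are at most $1-\delta$ by (34).

The function $1/\Lambda$ is bounded and Lipschitz. For any $T>0$, moving $\mathbf x$ within the ball changes the left side of (39) by at most
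$$CT\epsilon_0+\frac CN\sum_i\big(\langle\mathbf o,\mathbf b_i\rangle^2-T\big)_+ .$$
The last term converges uniformly in $\mathbf o$, since the dimension $n+2$ is fixed. In the limit, $\langle\mathbf o,\mathbf b\rangle$ is a bounded multiple of $f$ plus a Gaussian of bounded variance. Its fourth moment is bounded independently of $n$, so the limit of the last term is at most $C/T$. Taking $T$ large and then $\epsilon_0$ small proves (39). ∎

## 5. Nonconvexity control and the success solution

### 5.1 Proof of Theorem 1

**Part (a).** Choose $r_->r_*$ with $\alpha(r_--\Delta)<\varepsilon_{\rm BO}+\epsilon/2$. By (22), we can choose $r_+>r_-$ with $\sup u_{r_+}\le1/2$. At $r_+$ we then have $\phi''\ge\kappa$. Let $\mathcal E_0$ be the objective at $r_+$ with $\gamma=0$.

Apply Sec. 4 to $\mathcal I=[r_-,r_+]$. Put $c_-=\min\{\delta,\kappa(r_+)\}$ and $\varrho=\epsilon_0/2$. By (35), the Hessians on the balls of Proposition 7 are w.h.p. bounded above by a constant $c_+$ independent of $r$ and $n$. This fixes $\varrho'$.

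Choose a grid $r_+=r_1>\dots>r_L=r_-$ so fine that the term $C\varpi$ in Lemma 6 is below $\varrho'/2$ for neighboring points. Set $\mathcal E_j=\mathcal E^{(r_j)}$ for $j\ge1$, and $r_0=r_1$.

Finally, take $n$ large. By Lemma 6 and strong convexity, each $\mathcal E_j$ has w.h.p. a stationary point $\hat{\mathbf x}_j$ within $C\vartheta^n\sqrt N/c_-$ of $\mathbf x^{(n+1)}(r_j)$. Both conditions of the Definition follow. By state evolution and (3),
$$\frac1N\|\mathbf x^{(n+1)}(r_-)-\mathbf x^0\|^2\to\alpha(s(r_-)-\Delta)<\varepsilon_{\rm BO}+\frac\epsilon2 .$$
For large $n$, this gives the asserted error.

**Part (b).** A general first-order method alternates multiplications by $A$ and $A^{\sf T}$ with fixed Lipschitz componentwise functions of $\mathbf y$ and of earlier iterates. By [4, Theorem 1], its limiting mean squared error after $l$ iterations is at least $m(\bar r_l)$. Here $\bar r_0=\infty$ and $\bar r_{l+1}=\Delta+m(\bar r_l)/\alpha$. Monotonicity of $m$ gives $m(\bar r_l)\ge\varepsilon_{\rm BO}$.

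Given a stable control and $\epsilon'>0$, a bounded number of gradient steps from zero reaches $\hat{\mathbf x}_L$ within $\epsilon'\sqrt N$ w.h.p. Each step has a direction
$$A^{\sf T}(A\mathbf x-\mathbf y)+\phi_j'(\mathbf x)+\theta\,\psi_j'(\mathbf x),\qquad \theta=\gamma_j\bar\psi_j(\mathbf x).$$
Work on the event $\|A\|\le C$, $\|\mathbf y\|\le C\sqrt N$. The scalars $\theta$ then lie in a fixed bounded cube. Regarded as a function of freely chosen scalars in this cube, the output is $O(\sqrt N)$-Lipschitz.

A finite net of the cube therefore gives finitely many general first-order methods, one of which ends within $2\epsilon'\sqrt N$ of $\hat{\mathbf x}_L$. All of them obey the bound of [4]. Taking $\epsilon'$ small proves (b). ∎

### 5.2 Basin of the success solution

For SCAD or MCP, define
$$\alpha_c=\inf_{t>0}\Psi(t),\qquad \Psi(t)=\rho+\rho t^2EJ'(|Z|)^2+(1-\rho)E(|Z|-t\lambda)_+^2 .$$
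This is the local stability limit of [8], written as a minimization. The following lemma is a Gaussian width argument of the usual kind [26].

**Lemma 8.** *Let $\Delta=0$ and $\alpha>\alpha_c$. There is $\varrho_0>0$ such that w.h.p. both statements below hold in the ball of radius $\varrho_0\sqrt N$ around $\mathbf x^0$.*

1. *The signal $\mathbf x^0$ is the only stationary point of $\sum_iJ(x_i)$ on $\{A\mathbf x=\mathbf y\}$.*
2. *For every $\tilde{\mathbf x}$ in the ball, $\mathbf x^0$ is the unique solution of (2).*

*Proof.* The directional derivative of the penalty at $\mathbf x^0$ is
$$\mathcal D(\mathbf h)=\sum_{x_i^0\ne0}J'(|x_i^0|)\,\mathrm{sgn}(x_i^0)\,h_i+\lambda\sum_{x_i^0=0}|h_i| .$$
Choose $t$ with $\Psi(t)<\alpha$, and let $\mathbf g$ be a standard Gaussian vector. On the support of $\mathbf x^0$, put $v_i=J'(|x_i^0|)\,\mathrm{sgn}(x_i^0)$. Elsewhere, let $v_i$ be the point of $[-\lambda,\lambda]$ closest to $g_i/t$. Then
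$$\langle\mathbf g,\mathbf h\rangle\le t\mathcal D(\mathbf h)+\|\mathbf g-t\mathbf v\|\|\mathbf h\|,\qquad \|\mathbf g-t\mathbf v\|^2/N\to\Psi(t).$$
Put $c_0=(\sqrt\alpha-\sqrt{\Psi(t)})/(2t)$. Apply (33) to $\sqrt MA$ on the unit sphere, with $F=t(c_0\sqrt N-\mathcal D)$. It shows that w.h.p.
$$\mathcal D(\mathbf h)\ge c_0\sqrt N\|\mathbf h\|\quad\text{for all }\mathbf h\in\ker A .$$

On $[0,\infty)$, the function $J'$ is Lipschitz with constant $1/(a-1)$. The one-sided derivatives of $\theta\mapsto\sum_iJ(x_i^0+\theta h_i)$ on $(0,1]$ are therefore at least $\mathcal D(\mathbf h)-\|\mathbf h\|^2/(a-1)$. Similarly, the convex objective of (2) has directional derivative at $\mathbf x^0$ at least $\mathcal D(\mathbf h)-\|\tilde{\mathbf x}-\mathbf x^0\|\|\mathbf h\|/(a-1)$. With $\varrho_0=(a-1)c_0/2$, both bounds are positive in the ball for nonzero $\mathbf h\in\ker A$. ∎

### 5.3 Proof of Theorem 2

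Revealing whether $X$ vanishes can only reduce the error, so $m(r)\ge\rho r/(1+r)$. Thus $\alpha>\alpha_{\rm BO}\ge\rho$. Taking $t=T/\lambda$ gives
$$\alpha_c\le\rho+T^2P(|Z|\le a\lambda)+E(|Z|-T)_+^2 .$$
For large $T$ and all sufficiently small $\lambda$, the right side is below $\alpha$. Lemma 8 then supplies a radius $\varrho_0$.

Since $\varepsilon_{\rm BO}=0$, Theorem 1(a) gives a stable control ending within $\varrho_0\sqrt N/2$ of $\mathbf x^0$. A bounded number of gradient steps reaches its last point within another $\varrho_0\sqrt N/2$. The second statement of Lemma 8 completes the proof. ∎

## 6. Summary and discussion

We have determined the limit of stable nonconvexity control for Bernoulli–Gaussian signals. At every density and noise variance, the infimum of its error is the error of Bayes-optimal AMP. In the noiseless case, the control enters the basin of the SCAD or MCP success solution throughout $\alpha>\alpha_{\rm BO}(\rho)$. The gap observed in [8] can thus be removed by changing the intermediate penalties. The descent needs no Onsager correction and passes through no AT-unstable state.

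Theorem 2 also covers the rotationally invariant matrices proposed for study in [8], after one preprocessing step. Suppose $A$ has full row rank, is independent of the signal, and has a law invariant under right multiplication by orthogonal matrices. Draw an independent $M\times N$ matrix $G$ with $\mathcal N(0,1/M)$ entries. Multiplying both $A$ and the noiseless data by $(GG^{\sf T})^{1/2}(AA^{\sf T})^{-1/2}$ gives exactly the Gaussian model.

Our penalties are not fully separable. The squared average in (1) is needed only for (38), and we have not shown that it can be omitted. We have also not estimated how the number of stages grows as $\alpha$ approaches $\alpha_{\rm BO}$. Finally, Lemma 5 is specific to the Bernoulli–Gaussian distribution. For other signal distributions, the longitudinal condition (7) would have to be examined separately.
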